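# Instrumental Variable Regression by Unregularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional moment restriction (CMR) can be fitted by choosing the parameter for which the sample is cheapest to transport onto a distribution that obeys it. The existing estimator of this kind modifies the transport problem by an entropy term and by a penalty on the instrument function. We ask what happens without either. When the instruments may move, the transport problem reduces exactly to a quadratic program with one variable per observation. With $d$ continuous instruments, the resulting estimator has error $O_p(n^{-1/2}+n^{-2/d})$. For $d\le3$ it is asymptotically normal, with an effective instrument that solves an elliptic equation. Both statements are sharp: in a linear model with a strong first stage, the normal limit fails at $d=4$ and the rate $n^{-2/d}$ cannot be improved for $d\ge5$. A fixed entropy term restores asymptotic normality in every dimension, with no penalty.

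## 1 Introduction

Instrumental variable (IV) regression identifies the effect of a treatment $T$ on an outcome $Y$ by requiring the residual $Y-f(T;\theta)$ to have conditional mean zero given instruments $Z$. Estimators of empirical likelihood type measure how far the sample must be altered to meet this requirement. With continuous instruments the literal version of this idea breaks down. Each value of $Z$ is observed once, so no reweighting can cancel a nonzero residual. Sieves, kernels or penalties are therefore used to share information between observations.

Kremer and Schölkopf (2024) proposed to alter the sample by optimal transport. They define an entropy-regularized transport profile and then study a surrogate, obtained by expanding in the entropy parameter, inserting a first-stage estimate and penalizing the instrument function. Their kernel implementation keeps the instruments fixed.

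Transport can, however, share information by itself. It can bring a positive and a negative residual to the same instrument value, where they cancel. *Does this make regularization unnecessary?* A direct comparison of costs suggests a poor estimator. For $d\ge3$, neighbors are about $n^{-1/d}$ apart, and the comparison bounds the estimation error only by $n^{-1/d}$. We show that the true error is much smaller, and that regularization can be dropped without losing the usual normal limit precisely when $d\le3$.

**Our contributions**

- We reduce the unregularized profile to a finite quadratic program, and show that deleting an observation changes its solution by a bounded amount in $\ell^1$.
- We prove the rate $n^{-1/2}+n^{-2/d}$ in every dimension, with no logarithmic loss, and asymptotic normality for $d\le3$. Errors may be heteroskedastic or discrete.
- We show that neither the rate nor the dimension threshold can be improved.
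- We show that the exact entropic profile gives an asymptotically normal estimator in every dimension without a penalty.

Section 2 defines the profile and Section 3 states the positive results. Section 4 gives the lower bound and Section 5 reviews related work. All proofs are in Appendix A.

## 2 Transport Profiles for CMR

Let $(T,Y,Z)\sim P_0$ take values in $\mathbb R^{d_t}\times\mathbb R\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^d$ is compact and convex with nonempty interior. Let $\hat P_n$ be the empirical distribution of $n$ independent observations. We write $P_0[\cdot]$ and $\hat P_n[\cdot]$ for integrals over one observation, with any function built from the sample held fixed. The parameter $\theta_0\in\Theta\subset\mathbb R^p$ satisfies $E[Y-f(T;\theta_0)\mid Z]=0$.

We use the cost of Kremer and Schölkopf (2024),
$$c=\tfrac12\big(\gamma_t|t-t'|^2+\gamma_y|y-y'|^2+\gamma_z|z-z'|^2\big),$$
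with arbitrary fixed $\gamma_y,\gamma_z\in(0,\infty)$, and denote the optimal transport cost by $W_c$. At zero entropy their profile and its minimizer are
$$R_0(\theta)=\inf\big\{W_c(P,\hat P_n):E_P[Y-f(T;\theta)\mid Z]=0\big\},\qquad \hat\theta\in\arg\min_{\theta\in\Theta}R_0(\theta).\tag{1}$$

We treat two cases together. Either the treatment stays fixed ($\gamma_t=\infty$) and $f$ may be nonlinear, or $\gamma_t\in(0,\infty)$ and $f$ is affine in $t$ with slope $\beta(\theta)$. Put $\kappa(\theta)=\gamma_z/\gamma_y+\gamma_z|\beta(\theta)|^2/\gamma_t$, omitting the second term in the first case. The standardized residual is
$$U^\theta=\big(Y-f(T;\theta)\big)/\sqrt{\kappa(\theta)}.$$
The cheapest change of $(t,y)$ that shifts $U^\theta$ by $v$ costs $\gamma_zv^2/2$. Hence $R_0(\theta)=\frac{\gamma_z}{2n}F\big((U_i^\theta,Z_i)_{i\le n}\big)$, where
$$F\big((u_i,z_i)_{i\le n}\big)=\inf_\pi\ nE_\pi\big[(u_I-U')^2+|z_I-Z'|^2\big].\tag{2}$$
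The infimum is over laws $\pi$ of $(I,U',Z')$ with $I$ uniform on $\{1,\dots,n\}$, $Z'\in\mathcal Z$ and $E_\pi[U'\mid Z']=0$.

## 3 The Unregularized Transport Estimator

For a bounded measurable instrument function $h:\mathcal Z\to\mathbb R$, let
$$\phi_h(u,z)=\inf_{x\in\mathcal Z}\big\{2uh(x)-h(x)^2+|z-x|^2\big\}.$$
Write $i\succ j$ if $u_i-u_j>|z_i-z_j|$, and in that case set $\tau_{ij}=\sqrt{(u_i-u_j)^2-|z_i-z_j|^2}$.

**Theorem 3.1 (Duality).** *For any points $(u_i,z_i)\in\mathbb R\times\mathcal Z$,*
$$F=\max_h\sum_i\phi_h(u_i,z_i)=\sum_iu_i^2-\min\Big\{\sum_is_i^2:\ s_i-s_j\ge\tau_{ij}\text{ whenever }i\succ j\Big\}.\tag{3}$$
*The maximum is attained by a 1-Lipschitz function with values in $[\min_iu_i,\max_iu_i]$.*

The first equality is a case of the duality of Kramkov and Sîrbu (2022). The second makes the profile computable and leads to the following deterministic bound.

**Proposition 3.2 (Stability).** *Let $s$ solve the program in (3), and let $s^{-k}$ solve it after observation $k$ is deleted. Then*
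$$\sum_{i\ne k}|s_i-s_i^{-k}|\le|s_k|\le2\max_i|u_i|.$$

### 3.1 Rate and Asymptotic Normality

Let $U=U^{\theta_0}$, $m(z)=E[\nabla_\theta U^{\theta_0}\mid Z=z]$ and $\sigma^2(z)=E[U^2\mid Z=z]$.

**Assumption 3.3 (Identifiability).** *$\Theta$ is compact and convex with $\theta_0$ in its interior. Only $\theta_0$ satisfies $E[U^\theta\mid Z]=0$ a.s. The matrix $E[m(Z)m(Z)^T]$ is nonsingular, and $E[|U|\mid Z]$ is bounded away from zero.*

These are the usual identification, rank and nondegeneracy conditions.

**Assumption 3.4 (Data regularity).** *There is a random element $\eta$ with $U^\theta=u(\eta,Z;\theta)$, such that $(\eta,Z)$ has a positive density $q(e,z)$ with respect to the product of a probability measure and Lebesgue measure on $\mathcal Z$. The function $u$ and its first two derivatives in $\theta$ are bounded. The functions $\log q$, $u$ and $\nabla_\theta u$ are Lipschitz in $z$, uniformly in their other arguments.*

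The instrument may thus act through a structural equation, as in an additive first stage, or through probabilities, as for a binary treatment. The assumption implies that $m$ is Lipschitz and that the density $\rho$ of $Z$ is bounded above and away from zero.

**Assumption 3.5 (Effective instrument).** *The Neumann problem*
$$g-\rho^{-1}\operatorname{div}(\rho\,\sigma^2\nabla g)=m\ \text{ in }\mathcal Z,\qquad \partial_\nu g=0\ \text{ on }\partial\mathcal Z,\tag{4}$$
*read coordinatewise and almost everywhere, has a solution $g\in C^2(\mathcal Z;\mathbb R^p)$.*

This is automatic if $\partial\mathcal Z$ is $C^{2,\alpha}$ and $\rho\sigma^2\in C^{1,\alpha}$ (Gilbarg and Trudinger, 2001, Section 6.7).

Let $H=E[g(Z)m(Z)^T]$. Integration by parts gives $H_{kl}=E[g_kg_l+\sigma^2\nabla g_k\cdot\nabla g_l]$. If $v^THv=0$, then $v^Tg=0$ and so $v^Tm=0$. Hence $H$ is symmetric and positive definite.

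**Theorem 3.6 (Rate and normality).** *Let Assumptions 3.3–3.5 hold, and let $\hat\theta$ be any measurable minimizer in (1). For every $d$,*
$$|\hat\theta-\theta_0|=O_p\big(n^{-1/2}+n^{-2/d}\big).$$
*If $d\le3$, then $\hat\theta-\theta_0=-H^{-1}\hat P_n[Ug(Z)]+o_p(n^{-1/2})$, and therefore*
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\Sigma),\qquad \Sigma=H^{-1}E[U^2g(Z)g(Z)^T]H^{-1}.\tag{5}$$

Moving the instruments is essential. For $\gamma_t=\gamma_z=\infty$, every residual must be set to zero separately, and (1) is least squares, which is generally inconsistent under confounding. In contrast, suppose the errors are homoskedastic and let $\gamma_z\to\infty$ in (5). The resolvent in (4) then tends strongly to the identity, so $\Sigma$ tends to the efficiency bound of Chamberlain (1987).

The difficulty in the proof is that the optimal plan joins discrete points to discrete points. The instrument function is evaluated only at the locations it was fitted to, so there is no continuous marginal against which to integrate it by parts. We instead integrate the *optimal value* by parts in the position of each observation. Up to a term of the order of the transport cost, this writes the nonlinear part of the score as an average of small terms, each centered given all other observations. Proposition 3.2 shows that the same quantity has bounded differences. Together these facts make the average negligible.

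### 3.2 Entropy Without a Penalty

Fix $\epsilon>0$ and put $\delta=2\epsilon/\gamma_z$. Let $k(x\mid z)\propto e^{-|x-z|^2/\delta}$ be normalized on $\mathcal Z$. Take the dual Sinkhorn profile of Kremer and Schölkopf (2024, Theorem 3.1) with Lebesgue reference measure on the coordinates that move. In our two cases its Gaussian integral over $(t,y)$ is exact. Up to a positive factor and an additive constant, the profile becomes
$$R_\epsilon(\theta)=\sup_h\ \hat P_n\Big[-\delta\log\int_{\mathcal Z}e^{(h(x)^2-2U^\theta h(x))/\delta}\,k(x\mid Z)\,dx\Big],\tag{6}$$
where we let $h$ range over all bounded measurable functions.

**Proposition 3.7 (Fixed entropy).** *Under Assumptions 3.3 and 3.4, for every $d$ and every measurable minimizer $\hat\theta_\epsilon$ of (6), $\sqrt n(\hat\theta_\epsilon-\theta_0)$ has a centered normal limit.*

## 4 Sharpness Results

Let $Z$ be uniform on the unit ball of $\mathbb R^d$, let $\xi$ be a uniform random sign, and let $G\sim\operatorname{Bernoulli}(\alpha)$, all independent. For $a\in[0,\bar a]$ and either sign, let $P_{a,\pm}$ be the law generated by
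$$V=\xi(1-G),\qquad U=\bar a\,\xi G+aV,\qquad T=Z^{(1)}\pm V,\qquad Y=\theta_0T+U.\tag{7}$$
Take $f(t;\theta)=\theta t$, $\theta_0=0$, $\Theta=[-1,1]$, $\gamma_t=\infty$ and $\gamma_y=\gamma_z$. Every member satisfies Assumptions 3.3–3.5. Ordinary IV regression with the first coordinate $Z^{(1)}$ as instrument is $\sqrt n$-consistent throughout the family.

**Theorem 4.1 (Lower bound).** *For each $d\ge4$ there are $\alpha,\bar a\in(0,1)$ and $c>0$ such that, for all large $n$,*
$$\sup_{a,\pm}P_{a,\pm}\big(|\hat\theta-\theta_0|\ge cn^{-2/d}\big)\ge c.$$
*For some fixed member of the family, this probability is at least $c$ for infinitely many $n$. Moreover, (5) fails for some member, including when $d=4$.*

## 5 Related Work

Projections in Wasserstein distance onto finitely many moment conditions have been used to calibrate robust optimization (Blanchet et al., 2019), for testing (Lin et al., 2024) and for estimation (Schennach and Starck, 2025). There the multiplier is finite-dimensional and the null cost has order $1/n$. For conditional restrictions, the consistency theorem of Kremer and Schölkopf (2024) concerns their penalized surrogate and gives no limit law. Blanchet et al. (2024) test the martingale property by projecting a smoothed sample in the adapted Wasserstein distance. We know of no earlier rate or limit law for (1). Other CMR estimators avoid vanishing tuning parameters by fixing a norm on the moments (Domínguez and Lobato, 2004; Lavergne and Patilea, 2013). The proof of Proposition 3.7 shows that fixed entropy acts locally in this way.

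Problem (2) is a backward martingale transport problem (Kramkov and Xu, 2022; Kramkov and Sîrbu, 2022). Pooling observations in pairs also occurs in optimal information disclosure (Rayo and Segal, 2010). Proposition 3.2 is in the spirit of the comparison results of Shapley (1962) for assignments. These works do not study sampling error.

The closest statistical results concern transport from a known density to a sample. González-Sanz et al. (2026) prove a central limit theorem for the potential when $d\le3$, and the rate $n^{-2/d}$ up to logarithms when $d\ge4$. Kono (2026) treats functionals of the map in low dimensions. We borrow their device of testing against the solution of an elliptic equation, which is related to the linearization of random matching by Ambrosio et al. (2019). Their arguments integrate by parts against the known continuous marginal, which has no counterpart in (2). A bias that grows with the number of continuous covariates is also familiar from matching estimators (Abadie and Imbens, 2006).

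## 6 Conclusion

With at most three continuous instruments, transport alone turns a CMR into an asymptotically normal estimator. From four instruments on this can fail, and a fixed entropy term repairs it. Our results assume a bounded scalar residual and do not cover moving the treatment in a model that is nonlinear in it. The lower bound holds in the worst case for all large $n$, but for a fixed law we prove it only along a subsequence. We have not identified the limit law for $d\ge4$.

## A Proofs

### A.1 Duality Results

**Proof of Theorem 3.1.** For any feasible $\pi$ and bounded $h$, the inequality $v^2\ge2vh-h^2$ and the identity $E_\pi[U'h(Z')]=0$ give
$$E_\pi\big[(u_I-U')^2+|z_I-Z'|^2\big]\ge E_\pi\big[2u_Ih(Z')-h(Z')^2+|z_I-Z'|^2\big]\ge\frac1n\sum_i\phi_h(u_i,z_i).\tag{8}$$
We construct $\pi$ and $h$ that give equality.

*Multipliers.* The program is feasible, since $s=u$ satisfies the constraints. Let $s$ be its unique solution. By the Karush–Kuhn–Tucker conditions there is a flow $\lambda_{ij}\ge0$, supported on tight constraints, with $s_i=\sum_j\lambda_{ij}-\sum_j\lambda_{ji}$. Choose one with least $\sum\lambda_{ij}$, breaking ties by Euclidean norm so that the choice is measurable.

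If $i\succ j\succ k$, Minkowski's inequality gives
$$u_i-u_k\ge\sqrt{(\tau_{ij}+\tau_{jk})^2+|z_i-z_k|^2}.$$
So $i\succ k$ and $\tau_{ik}\ge\tau_{ij}+\tau_{jk}$. If $(i,j)$ and $(j,k)$ both carried flow, then $(i,k)$ would be tight, and rerouting along it would lower the total. Hence no index has both inflow and outflow, and $\lambda_{ij}>0$ implies $s_i>0>s_j$. In particular $|s_i|\le2\max_j|u_j|$.

*Plan.* Give each observation unit mass. If $s_i=0$, move it to $(0,z_i)$. For each $\lambda_{ij}>0$, pool mass $w=\lambda_{ij}/s_i$ of $i$ with mass $w'=\lambda_{ij}/|s_j|$ of $j$. This uses all remaining mass. Within a pool, move the instruments to their weighted mean and subtract the weighted mean residual from both residuals. The plan is feasible, and a pool costs
$$\frac{(wu_i+w'u_j)^2+ww'|z_i-z_j|^2}{w+w'}=wu_i^2+w'u_j^2-\frac{ww'}{w+w'}\tau_{ij}^2=wu_i^2+w'u_j^2-\lambda_{ij}(s_i-s_j).$$
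The total cost is therefore $\sum_i(u_i^2-s_i^2)$.

*Instrument function.* Put $\ell_i(x)=\sqrt{s_i^2+|x-z_i|^2}$. The constraints and Minkowski's inequality give $u_i-u_j\le\ell_i(x)+\ell_j(x)$ for all $i,j,x$. Let $h$ be $\max_i(u_i-\ell_i)$, clipped to $[\min_iu_i,\max_iu_i]$. Then $h$ is 1-Lipschitz and $|u_i-h|\le\ell_i$. Thus $\phi_h(u_i,z_i)\ge u_i^2-s_i^2$, and equality holds in (8). ∎

From now on $\pi$, $h$ and $s$ denote these objects. Equality in (8) gives $u_I-U'=h(Z')$ and $|u_I-h(Z')|=\ell_I(Z')$ almost surely.

If $s_I>0$, then $u_I$ exceeds its pool mean $h(Z')$, so $h(Z')\le u_I-s_I\le h(z_I)$. The inequalities reverse if $s_I<0$, and $h(z_I)=u_I$ if $s_I=0$. Hence, $\pi$-almost surely,
$$u_I-U'=h(Z'),\qquad |u_I-s_I-h(z_I)|\le|h(Z')-h(z_I)|.\tag{9}$$
Using the same plan for perturbed data gives
$$F\big((u_i+v_i,z_i+w_i)_i\big)\le F+2nE_\pi\big[v_Ih(Z')+w_I\cdot(z_I-Z')\big]+\sum_i\big(v_i^2+|w_i|^2\big).\tag{10}$$
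In particular, $F$ is Lipschitz on bounded sets.

**Proof of Proposition 3.2.** Write $s'=s^{-k}$ and let $\lambda'$ be its flow. Set $D=\{i\ne k:s_i>s_i'\}$.

If $\lambda_{ij}>0$ with $i\in D$ and $j\neq k$, then $s_i-s_j=\tau_{ij}\le s_i'-s_j'$, so $j\in D$. Thus $\lambda$ leaves $D$ only into $k$, and $\sum_Ds_i\le(s_k)_-$.

If $\lambda_{ij}'>0$ with $j\in D$, then $s_i'-s_j'\le s_i-s_j$, so $i\in D$. Thus $\lambda'$ does not enter $D$, and $\sum_Ds_i'\ge0$.

It follows that $\sum_{i\ne k}(s_i-s_i')_+\le(s_k)_-$. Replacing $u$ by $-u$ gives $\sum_{i\ne k}(s_i'-s_i)_+\le(s_k)_+$. Add the two bounds. ∎

### A.2 Previous Results

Let $r_n^2$ equal $1/n$ for $d=1$, $\log(n+1)/n$ for $d=2$, and $n^{-2/d}$ for $d\ge3$. We write $W_2$ for the usual quadratic Wasserstein distance.

**Lemma A.1 (Peyre, 2018, Theorem 1).** *For probability measures $\mu,\nu$ on $\mathbb R^d$,*
$$W_2(\mu,\nu)\le2\sup\Big\{\int v\,d(\mu-\nu):\int|\nabla v|^2d\nu\le1\Big\}.$$

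The next lemma is a weighted form of the standard matching bound. Its proof follows the smoothing method of Ambrosio et al. (2019) and Bobkov and Ledoux (2021).

**Lemma A.2 (Matching).** *Let $B$ be a function of one observation with $0\le B\le C_1$ and $E[B\mid Z]\ge c_1>0$. Let $\nu$ and $\nu_n$ be the normalized $Z$-marginals of $BP_0$ and $B\hat P_n$, with $\nu_n=\nu$ if $\hat P_n[B]=0$. There is a random variable $\mathcal W\ge W_2^2(\nu_n,\nu)$ with $E\mathcal W^2\le Cr_n^4$ and the following property. Whenever continuous functions $v,w$ satisfy $v(z)\le w(x)+K|z-x|^2$ for all $z,x\in\mathcal Z$,*
$$\hat P_n[Bv]\le P_0[Bw]+K\mathcal W+\sqrt{\mathcal W}\,P_0[|w|].\tag{11}$$
*The constant $C$ depends only on $c_1$, $C_1$, $\mathcal Z$ and the bounds on $\rho$.*

*Proof.* Take $\mathcal W=C\big(W_2^2(\nu_n,\nu)+(\hat P_n[B]-P_0[B])^2\big)$. An optimal coupling gives $\hat P_n[Bv]\le\hat P_n[B]\big(\int w\,d\nu+KW_2^2(\nu_n,\nu)\big)$, which implies (11).

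For the moment bound, a bi-Lipschitz change of variables reduces to $\mathcal Z=[0,1]^d$. Running the Neumann heat flow for time $t$ moves any measure by at most $\sqrt{2dt}$ in $W_2$, and it preserves the lower bound on the density of $\nu$. With $(e_k)$ the cosine basis, Lemma A.1 gives
$$W_2^2(\nu_n,\nu)\le Ct+C\sum_{k\ne0}|k|^{-2}e^{-2\pi^2|k|^2t}\Big(\int e_k\,d(\nu_n-\nu)\Big)^2.$$
The variable $\hat P_n[B]\int e_k\,d(\nu_n-\nu)=\hat P_n[B(e_k-\int e_k\,d\nu)]$ is an average of bounded centered variables. Its square therefore has $L^2$ norm at most $C/n$. Taking $t=n^{-2/d}$ and summing gives $\|\hat P_n[B]^2W_2^2\|_{L^2}\le Cr_n^2$. Finally, $P_0[B]W_2\le\hat P_n[B]W_2+C|\hat P_n[B]-P_0[B]|$. ∎

### A.3 Regularity of the Instrument Function

For continuous $h$ and $K>0$, define
$$h_K^+(z)=\max_{x\in\mathcal Z}\{h(x)-K|z-x|^2\},\qquad h_K^-(z)=\min_{x\in\mathcal Z}\{h(x)+K|z-x|^2\},\qquad\omega_K=h_K^+-h_K^-.$$
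Then $h_K^-\le h\le h_K^+$. If $h$ is 1-Lipschitz, then $\omega_K\le1/(2K)$.

**Lemma A.3 (Change of scale).** *For $0<\lambda<1$, $\int_{\mathcal Z}\omega_{\lambda K}\,dz\le\lambda^{-d-1}\int_{\mathcal Z}\omega_K\,dz$.*

*Proof.* By symmetry it suffices to treat $h_K^+-h$. The function $h_t^+(z)+t|z|^2$ is convex, and $2tx$ is a subgradient for each maximizer $x$. So the maximizer $x_t(z)$ is unique for almost every $z$ and is a monotone map. Differentiating in $t$ gives
$$\int(h_K^+-h)\,dz=\int_K^\infty D(t)\,dt,\qquad D(t)=\int|z-x_t(z)|^2dz.$$

Let $x=x_{\lambda t}(z)$ and $y=\lambda z+(1-\lambda)x\in\mathcal Z$. As a function of $x'$,
$$t|y-x'|^2=\lambda t|z-x'|^2+(1-\lambda)t|x-x'|^2+\text{const}.$$
Hence $x$ is the unique maximizer defining $h_t^+(y)$. By monotonicity, $|y(z_1)-y(z_2)|\ge\lambda|z_1-z_2|$, so the image of Lebesgue measure under $y$ has density at most $\lambda^{-d}$. Since $|z-x|=|y-x_t(y)|/\lambda$, we get $D(\lambda t)\le\lambda^{-d-2}D(t)$. Integrate over $t\ge K$. ∎

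For the next three lemmas, fix $L$ and a deterministic $\theta$ with $|\theta-\theta_0|\le Lr_n$. We regard $(\eta_i,Z_i)$ as the observations and build $F,\pi,h,s$ from $(U_i^\theta,Z_i)_{i\le n}$. Let $M$ bound $|u|$. All bounds hold for large $n$, with constants that may depend on $L$ but not on $\theta$. We write $X\simeq X'$ if $E|X-X'|\le Cr_n^2$.

**Lemma A.4 (Regularity).** *Fix $k>0$ and $b>0$, and let $B$ be a function of one observation with $|B|\le b$. Each of*
$$F/n,\qquad P_0[h^2],\qquad P_0[\omega_k],\qquad E_\pi|h(Z')-h(Z_I)|,\qquad(\hat P_n-P_0)[Bh]$$
*has $L^2$ norm at most $Cr_n^2$.*

*Proof.* By Assumption 3.3 there is $u_0>0$ with $E[(U^\theta)_\pm\mid Z]\ge5u_0$. Put $K=1/u_0$ and
$$B_1=U^\theta1_{\{U^\theta\ge u_0\}},\quad B_2=-U^\theta1_{\{U^\theta\le-u_0\}},\quad B_3=U^\theta1_{\{|U^\theta|<u_0\}}+2u_0,\quad B_4=2u_0.$$
Then $U^\theta=B_1-B_2+B_3-B_4$. The weights $B_1,B_2$ have conditional mean at least $4u_0$, while $u_0\le B_3,B_4\le3u_0$. Let $\mathcal W$ be the sum of the variables from Lemma A.2 for the finitely many weights used in this proof.

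Glue $\pi$ to an optimal coupling of $Z_I$ with $\tilde Z\sim\rho$. We have
$$|h(\tilde Z)|\le|h(Z')|+|Z'-\tilde Z|,\qquad|h(Z')-h(Z_I)|\le\omega_1(\tilde Z)+|Z'-\tilde Z|^2+|Z_I-\tilde Z|^2.$$
Since $F/n=E_\pi[h(Z')^2+|Z_I-Z'|^2]$, it follows that
$$P_0[h^2]\le C(F/n+\mathcal W),\qquad E_\pi|h(Z')-h(Z_I)|\le P_0[\omega_1]+C(F/n+\mathcal W).\tag{12}$$

Next drop the term $-h^2$ in $\phi_h$. Use $K|u|\ge1$ when $|u|\ge u_0$, and take $x=z$ otherwise. This gives
$$\frac F{2n}\le\hat P_n\big[B_1h^-_{K/2}-B_2h^+_{K/2}+B_3h-B_4h\big].$$
Apply (11) to the four terms, with $w=h_K^-,\ -h_K^+,\ h_K^+,\ -h_K^-$ respectively. The population terms add up to
$$P_0[U^\theta h]-P_0[(B_1-B_4)(h-h_K^-)]-P_0[(B_2-B_3)(h_K^+-h)]\le Cr_nP_0[|h|]-u_0P_0[\omega_K],$$
because $|E[U^\theta\mid Z]|\le Cr_n$.

Each $w$ satisfies $|w|\le|h|+\omega_K$, and $\omega_K$ is bounded. So by (12), the quantity $X=F/n+P_0[\omega_K]$ satisfies
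$$X\le C\mathcal W+C\big(r_n+\sqrt{\mathcal W}\big)\sqrt{X+\mathcal W}.$$
Hence $X\le C(\mathcal W+r_n^2)$. Lemma A.3, the monotonicity of $\omega_k$ in $k$, and (12) give the first four claims.

For the last claim, write $Bh=(B+2b)h+2b(-h)$ and apply (11) with $w=h_1^+$ and $w=-h_1^-$. This gives $(\hat P_n-P_0)[Bh]\le C(\mathcal W+P_0[\omega_1]+P_0[h^2])$. The same bound holds for $-B$. ∎

**Lemma A.5 (Cost of one observation).** *Let $F^{-i}$ be the value (2) of the sample without observation $i$, and let $\Phi_i=F-F^{-i}$. Then*
$$\frac1n\sum_i|\Phi_i-2U_i^\theta h(Z_i)|\simeq0.$$

*Proof.* Let $h^{-i}$ be the instrument function of the reduced sample. Using each of $h$ and $h^{-i}$ as a competitor in the other's dual problem gives
$$\phi_{h^{-i}}(U_i^\theta,Z_i)\le\Phi_i\le\phi_h(U_i^\theta,Z_i)\le2U_i^\theta h(Z_i).$$
By Lemma A.4, the right side averages to $2\hat P_n[U^\theta h]\simeq2P_0[U^\theta h]\simeq0$. It remains to show that the left side has expectation at least $-Cr_n^2$.

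For $|u|\le M$, the map $t\mapsto2ut-t^2$ is $4M$-Lipschitz on $[-M,M]$. So every continuous $h$ bounded by $M$ satisfies
$$\phi_h(u,z)\ge2uh(z)-h(z)^2-4M\omega_{1/(4M)}(z).$$
Apply this to $h^{-i}$, which is independent of observation $i$, and use Lemma A.4 for the reduced sample. ∎

### A.4 Proof of Theorem 3.6 (Rate and Normality)

Define the score $S(\theta)=E_\pi[\nabla_\theta U_I^\theta\,h(Z')]$.

**Lemma A.6 (Linearization of the score).** *Uniformly over $|\theta-\theta_0|\le Lr_n$,*
$$E\big|S(\theta)-\hat P_n[U^\theta g]\big|\le C\big(r_n^2+\sqrt{r_n/n}\big).$$

*Proof.* We work with one coordinate of $S$, $g$ and $m$ at a time.

*Step 1: a proxy with bounded differences.* By Lemma A.4 and (9),
$$S(\theta)\simeq\hat P_n[\nabla_\theta U^\theta h]\simeq P_0[mh]\simeq\hat P_n[mh]\simeq\frac1n\sum_im(Z_i)(U_i^\theta-s_i).\tag{13}$$
It therefore suffices to bound $E|\Lambda|$, where
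$$\Lambda=\hat P_n[U^\theta g]-\frac1n\sum_im(Z_i)(U_i^\theta-s_i).$$
By Proposition 3.2, applied twice, replacing one observation changes $\Lambda$ by at most $C/n$.

*Step 2: the moment restriction.* Feasibility and (9) give $E_\pi[(U_I^\theta-h(Z'))g(Z')]=0$. Expand $g$ about $Z_I$. The errors are bounded by multiples of $F/n$ and $E_\pi|h(Z')-h(Z_I)|$, so
$$E_\pi\big[U_I^\theta\,\nabla g(Z_I)\cdot(Z_I-Z')\big]\simeq\hat P_n[U^\theta g]-\hat P_n[gh].\tag{14}$$

*Step 3: integration by parts in one observation.* Hold the other observations fixed and view $\Phi_i$ as a function of $(e,z)=(\eta_i,Z_i)$. It is Lipschitz in $z$. The bound (10) touches $F$ from above, so for almost every $z$,
$$\tfrac12\nabla_z\Phi_i=E_\pi\big[Z_I-Z'+h(Z')\nabla_zu\ \big|\ I=i\big].$$
Define
$$\zeta_i=\frac1{2q}\operatorname{div}_z\big(q\,u\,\Phi_i\nabla g\big)=\tfrac12u\,\nabla g\cdot\nabla_z\Phi_i+\frac{\operatorname{div}_z(qu\nabla g)}{2q}\,\Phi_i,$$
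evaluated at $(\eta_i,Z_i)$. By the divergence theorem and the boundary condition in (4), $\zeta_i$ has mean zero given the other observations. The coefficients of $\nabla_z\Phi_i$ and $\Phi_i$ are bounded, so Lemmas A.4 and A.5 give $\frac1n\sum_iE|\zeta_i|\le Cr_n$.

The same lemmas allow us to replace $\Phi_i$ by $2U_i^\theta h(Z_i)$ and $h(Z')$ by $h(Z_I)$. This yields
$$\frac1n\sum_i\zeta_i\simeq E_\pi\big[U_I^\theta\,\nabla g(Z_I)\cdot(Z_I-Z')\big]+\hat P_n[Bh],\qquad B=\frac{\operatorname{div}_z(qu^2\nabla g)}q.$$
The weight $B$ is bounded and differs from its value at $\theta_0$ by $O(r_n)$. At $\theta_0$, its conditional mean given $Z$ is $\rho^{-1}\operatorname{div}(\rho\sigma^2\nabla g)=g-m$. So Lemma A.4 gives $\hat P_n[Bh]\simeq P_0[(g-m)h]\simeq\hat P_n[(g-m)h]$. Together with (13) and (14),
$$\frac1n\sum_i\zeta_i\simeq\Lambda.\tag{15}$$

*Step 4: combining the two representations.* We use a resampling argument of the kind familiar from Stein's method (Chatterjee, 2007). For $t>0$, let $\chi(x)$ be $x/t$ clipped to $[-1,1]$, so that $|x|\le t+x\chi(x)$. Let $\Lambda^{(i)}$ be $\Lambda$ with observation $i$ replaced by an independent copy. Then $E[\zeta_i\chi(\Lambda^{(i)})]=0$. By (15),
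$$E|\Lambda|\le t+Cr_n^2+\frac1n\sum_iE\big[\zeta_i\big(\chi(\Lambda)-\chi(\Lambda^{(i)})\big)\big]\le t+Cr_n^2+\frac{Cr_n}{nt}.$$
Take $t=\sqrt{r_n/n}$. ∎

**Proof of Theorem 3.6.** Write $J(\theta)=R_0(\theta)/\gamma_z=F/(2n)$.

*A preliminary rate.* There is a Lipschitz function $v$, with finitely many coordinates, such that $|P_0[U^\theta v]|\ge c|\theta-\theta_0|$ on $\Theta$. Near $\theta_0$, the coordinates of $m$ suffice. Each other $\theta$ has a neighborhood on which one Lipschitz function gives a nonzero moment, and compactness completes the construction.

The uniform law of large numbers, applied to $\nabla_\theta U^\theta v$, gives
$$(\hat P_n-P_0)[U^\theta v]=O_p(n^{-1/2})+o_p(1)|\theta-\theta_0|$$
uniformly on $\Theta$. Feasibility of $\pi$ gives
$$|\hat P_n[U^\theta v]|=\big|E_\pi[U_I^\theta v(Z_I)-U'v(Z')]\big|\le C\sqrt{J(\theta)}.$$
Since $J(\hat\theta)\le J(\theta_0)=O_p(r_n^2)$ by Lemma A.4, we obtain $|\hat\theta-\theta_0|=O_p(r_n)$.

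*The score near the minimizer.* By (10), for all $\theta,\theta'\in\Theta$,
$$J(\theta')\le J(\theta)+S(\theta)\cdot(\theta'-\theta)+C_0|\theta'-\theta|^2.\tag{16}$$
At an interior minimizer this forces $S(\hat\theta)=0$, so $J(\theta)\le J(\hat\theta)+C_0|\theta-\hat\theta|^2$. In (16), take a step of length $|\theta-\hat\theta|$ in the direction $-S(\theta)$, and use $J(\theta')\ge J(\hat\theta)$. Provided the step stays in $\Theta$, this gives
$$|S(\theta)|\le2C_0|\theta-\hat\theta|.\tag{17}$$

*From pointwise bounds to the estimator.* Put
$$\theta^*=\theta_0-H^{-1}\hat P_n[Ug],\qquad e(\theta)=S(\theta)-H(\theta-\theta^*),\qquad b_n=n^{-1/2}+r_n^2.$$
Lemma A.6 and a Taylor expansion of $U^\theta$ give $E|e(\theta)|\le C(r_n^2+\sqrt{r_n/n})$ for $|\theta-\theta_0|\le Lr_n$. Hence
$$\mathcal I_n=b_n^{-p-1}\int_{|\theta-\theta_0|\le Lr_n}|e(\theta)|\Big(1+\frac{|\theta-\theta_0|}{b_n}\Big)^{-p-1/2}d\theta$$
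satisfies $E\mathcal I_n\le C(r_n^2+\sqrt{r_n/n})/b_n$. This is bounded for every $d$ and tends to zero for $d\le3$.

Work on the event that $\hat\theta$ and $\theta^*$ lie within $Lr_n/3$ of $\theta_0$. For large $L$ and $n$, its probability is arbitrarily close to one. Let $\Delta=|\hat\theta-\theta^*|$. By (17) and the positivity of $H$, there is $c\in(0,\frac12)$ such that $|e(\theta)|\ge c\Delta$ whenever $|\theta-\hat\theta|\le c\Delta$. This ball lies in the domain of integration. With $x=\Delta/b_n$ and $y=|\theta^*-\theta_0|/b_n=O_p(1)$, we get
$$\mathcal I_n\ge c'x^{p+1}(1+y+2x)^{-p-1/2}.$$
Thus $x=O_p(1)$ for every $d$, and $x=o_p(1)$ for $d\le3$. Since $b_n\asymp n^{-1/2}+n^{-2/d}$, both claims follow. ∎

### A.5 Proof of Proposition 3.7 (Fixed Entropy)

Norms and inner products here refer to Lebesgue measure on $\mathcal Z$. The kernel $k$ is bounded above and away from zero. Let $D(h)$ be the objective in (6), and put $b_\theta(x)=\hat P_n[U^\theta k(x\mid Z)]$.

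Clipping $h$ to $[-M,M]$ does not decrease $D$. On the set of such functions $D$ is concave and $L^2$-continuous, so a maximizer exists by weak compactness. On this set, Taylor's formula and Jensen's inequality give
$$2\langle b_\theta,h\rangle-C\|h\|_2^2\le D(h)\le2\langle b_\theta,h\rangle-c\|h\|_2^2.$$
Thus $R_\epsilon(\theta)\asymp\|b_\theta\|_2^2$, and the maximizer has $\|h\|_2\le C\|b_\theta\|_2$.

Let $N=1+O(\|h\|_2)$ be the integral in (6) at the maximizer. It is bounded above and away from zero. By the first-order condition, for almost every $x$ the value $h(x)$ minimizes
$$t\mapsto\hat P_n\big[e^{(t^2-2U^\theta t)/\delta}k(x\mid Z)/N\big]$$
on $[-M,M]$. This function is uniformly strongly convex. Its derivative at zero therefore gives $|h(x)|\le C(|b_\theta(x)|+\|b_\theta\|_2)$, and hence $\|h\|_3\le C\|b_\theta\|_3$.

A Gaussian convolution of a nonzero compactly supported function is analytic and nonzero, so it cannot vanish on $\mathcal Z$. Hence $Eb_\theta\neq0$ for $\theta\ne\theta_0$, and the coordinates of $\dot b(x)=E[m(Z)k(x\mid Z)]$ are linearly independent. It follows that $\|Eb_\theta\|_2\ge c|\theta-\theta_0|$. Moreover, $\|b_{\theta_0}\|_3=O_p(n^{-1/2})$, and $\|b_\theta-b_{\theta_0}-Eb_\theta\|_\infty=o_p(1)|\theta-\theta_0|$ uniformly. Since $\|b_{\hat\theta_\epsilon}\|_2\le C\|b_{\theta_0}\|_2$, we obtain $\hat\theta_\epsilon-\theta_0=O_p(n^{-1/2})$.

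With $X\mid Z\sim k(\cdot\mid Z)$, define a bounded, self-adjoint, coercive operator $A$ by
$$\langle h,Ah\rangle=E[h(X)^2]+\tfrac2\delta E\big[U^2\operatorname{Var}(h(X)\mid Z)\big].$$
Its sample version is a multiplication operator plus an integral operator, whose coefficients converge uniformly. Uniformly for $\theta-\theta_0=O(n^{-1/2})$ and $|h|\le M$, a second-order expansion gives
$$D(h)=2\langle b_\theta,h\rangle-\langle h,Ah\rangle+o_p(1)\|h\|_2^2+O(\|h\|_3^3).$$
Evaluate this at the maximizer for an upper bound on $R_\epsilon$. For a lower bound, evaluate it at $A^{-1}b_\theta$. This function has supremum norm $O_p(n^{-1/2})$, because $b_\theta$ does, the multiplier in $A$ is bounded below, and the integral kernel is bounded. Uniformly over bounded $v$, we find
$$nR_\epsilon(\theta_0+v/\sqrt n)=\big\|A^{-1/2}(\sqrt n\,b_{\theta_0}+\dot b^Tv)\big\|_2^2+o_p(1).$$
The quadratic on the right has a fixed positive definite Hessian. So $\sqrt n(\hat\theta_\epsilon-\theta_0)$ differs by $o_p(1)$ from its minimizer, which is a fixed bounded linear map of $\sqrt n\,b_{\theta_0}$. The central limit theorem applies. ∎

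### A.6 Proof of Theorem 4.1 (Lower Bound)

Realize all models (7) on the same variables $(Z_i,\xi_i,G_i)$. At $\theta_0$, the value $F_a$, the plan and the instrument function do not depend on the sign in (7). Let $D(a)=E_\pi[V_Ih(Z')]$. By (10), $F_a$ is Lipschitz in $a$ with derivative $2nD(a)$ almost everywhere.

*The estimator controls $D$.* Since $|T|\le2$, (16) holds with $C_0=2$, and $S=S(0)$ satisfies $|S|\le2$. If $\hat\theta$ is interior, then
$$J(\hat\theta)\le J(-S/4)\le J(0)-S^2/8\le J(\hat\theta)+2\hat\theta^2-S^2/8.$$
So $|S|\le4|\hat\theta|$, which also holds if $|\hat\theta|=1$. The scores for the two signs differ by $2D(a)$. Therefore
$$|D(a)|\le2\big(|\hat\theta_{a,+}|+|\hat\theta_{a,-}|\big).\tag{18}$$

*The value at $a=\bar a$.* Here $U_i=\bar a\xi_i$. Let $d_i$ be the distance from $Z_i$ to its nearest neighbor. The vector $s_i=\xi_i\sqrt{(\bar a^2-d_i^2/4)_+}$ is feasible in (3), so $F_{\bar a}\ge\sum_i\min(\bar a^2,d_i^2/4)$. A union bound gives $P(d_i<(4n)^{-1/d})\le1/4$. Hence $EF_{\bar a}\ge c_1n^{1-2/d}$ for large $n$, with $c_1>0$ depending only on $d$.

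*The value at $a=0$.* Leave the zero residuals in place. Let $N_\pm$ count the residuals $\pm\bar a$. Transport the instruments of each of these two groups optimally to the uniform law, and subtract their overall mean residual. The plan is feasible. The subtraction costs $\bar a^2(N_+-N_-)^2/(N_++N_-)$, read as zero if both groups are empty, which has mean at most one. Lemma A.2, applied conditionally on $N_\pm$, and Jensen's inequality give
$$EF_0\le C_d(\alpha n)^{1-2/d}+1.$$

*The rate.* Fix $\alpha$ with $C_d\alpha^{1-2/d}\le c_1/4$, and let $X_n(a)=n^{2/d}|D(a)|$. For large $n$,
$$\frac1{\bar a}\int_0^{\bar a}EX_n(a)\,da\ge\frac{c_1}{4\bar a},\qquad\sup_aEX_n(a)^2\le C_{\bar a}.\tag{19}$$
The first bound comes from $F_{\bar a}-F_0=2n\int_0^{\bar a}D(a)\,da$. The second is Lemma A.4 with $B=V$, using $P_0[Vh]=0$. Its constants are uniform in $a$ because $E[|U|\mid Z]\ge\alpha\bar a$.

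Apply the Paley–Zygmund inequality with $a$ uniform on $[0,\bar a]$, and then (18). For some $c>0$ and all large $n$, the average of $P_{a,\pm}(|\hat\theta|\ge cn^{-2/d})$ over $a$ and the sign is at least $2c$. This proves the first claim. The reverse Fatou lemma gives a fixed member for which the upper limit of this probability exceeds $c$. For $d\ge5$, that member violates (5).

*Dimension four.* Here $m(z)=-z^{(1)}$ and $\sigma^2\le\bar a^2\le1$. Testing (4) against $m$ and using Cauchy–Schwarz gives
$$E[m^2]=E[gm+\sigma^2\nabla g\cdot\nabla m]\le\sqrt{2H}.$$
Since $E[g^2]\le H$, we have $\Sigma\le\bar a^2/H\le C_2^2\bar a^2$ for an absolute constant $C_2$.

Suppose (5) held for every member. By (19), $X_n(a)$ is uniformly integrable in $n$. Then (18) gives $\limsup_nEX_n(a)\le4C_2\bar a$ for each $a$. The reverse Fatou lemma and (19) give $c_1/(4\bar a)\le4C_2\bar a$, which is false once $\bar a$ is chosen small enough. ∎
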